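# Recursive Information State Embeddings Must Be Almost Injective in Some Finite Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Zhang, Miehling and Başar bound the value lost by an information state embedding in cooperative multi-agent reinforcement learning, assuming that the embedding is injective. We show that for recursively updated embeddings and undiscounted rewards, this assumption is essentially necessary in the worst case. For every $N\ge2$ and $\eta>0$, we construct one finite $N$-agent model, independent of the horizon, in which perfect recall earns reward 1 at every step. Suppose that at a single time $t$, the embedding of agent $i$ has only $\theta^i\le1$ times as many values as that agent has observation histories. Then the expected reward is at most $\theta^1\cdots\theta^N+\eta$ at every time after $2t$. We also construct a two-agent model with unobserved rewards, whose state regenerates with any prescribed probability $\rho\in(0,1)$ per step, in which the bound is $\max\{\rho,\theta\}+\eta$ for the second agent's fraction $\theta$. Both bounds are optimal up to $\eta$ over long horizons.

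## I. Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), each agent acts on a private history whose range grows exponentially with time. Multi-agent reinforcement learning (MARL) methods therefore replace this history by a running summary, such as a finite window or the state of a recurrent network.

Mao et al. [1] formalized such summaries as *information state embeddings*. They bound the value error over a horizon $T$ by $T(\epsilon+L_V\delta)$, where $\epsilon,\delta$ are prediction errors and $L_V$ is a Lipschitz constant. Their proof needs the embedding to be injective, so it can reduce dimension but not cardinality. They note that it is hard to tell whether an information state smaller than the history exists, and they list the effect of truncating histories in a team as open.

One might hope that a better analysis would allow substantial compression in any fixed finite model, or at least in one whose state is quickly forgotten. We show that both hopes fail. In our first model, one agent discarding one bit, once, roughly halves the team's long-run reward, however the embeddings and policies are designed.

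**Related Work.** The framework of [1] builds on common information [2], sufficient private information [3] and approximate information states [4]. Kao and Subramanian [5] object to injectivity and propose bounds for non-injective compressions in terms of prediction errors. Such bounds do not say whether a small embedding exists. Truncation guarantees are known under observability with information sharing [6], and for discounted games under forgetting assumptions on beliefs about private information [7]. For one agent, windows are near-optimal under filter stability [8], and finite memory is near-optimal for the long-run average in every finite POMDP [9].

The closest lower bound we know is due to Kutay, Eryilmaz and Shroff [10], for discounted single-agent problems. In their tight example, $B$ bits incur a loss proportional to $1-2^B/K$, where $K$ is the number of hidden positions. In our bounds, the number of *histories* takes the place of $K$ while the model stays fixed. For teams, the NEXP-hardness construction of [11] uses models that grow with the horizon, and the maze in [1] defeats one window length. Goldman and Zilberstein [12] conjectured that exactly optimal policies in certain subclasses depend on the whole observation sequence.

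Our proofs borrow several ideas. Treating the environment as a finite-state verifier of separated provers follows [11], [13], and forcing a function through its identities follows [14]. Lemma 1 is a polynomial-ring version of the Margulis expander bound, proved by the Fourier method of that literature [15]–[17]. Lemma 2 is a maximal correlation argument in the style of [18]. Section IV uses secret sharing with detection of cheaters [19], and a last-deviation argument resembling the one for coordinated attack [20].

**Contribution.** **1)** We construct a fixed finite model in which every near-optimal recursive embedding is almost injective over the first quarter of the horizon. **2)** We show that when rewards are unobserved, state regeneration with probability $\rho$ protects only a fraction $\rho$ of the value in the worst case. **3)** We give embeddings that match both bounds in every model of the respective class.

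**Notation.** Subscripts index time, and $Y_{s:t}=(Y_s,\dots,Y_t)$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $\mathbb F$ for the field with two elements.

## II. Model and Preliminaries

A model has $N$ agents and finite sets of states, actions and observations. Agent $i$ observes values in $\mathcal Y^i$. The first state and joint observation have a given law. Afterwards,
$$X_{t+1}\sim P(\cdot\mid X_t,A_t),\qquad Y_{t+1}\sim O(\cdot\mid X_{t+1},A_t),$$
where $A_t$ and $Y_t$ are the joint action and observation. The reward is $R_t=R(X_t,A_t)\in[0,1]$. Each agent sees only its own observations and actions. This is the model of [1] with time-invariant kernels and no common observation. Let $J=\mathbb E\sum_{t=1}^TR_t$, and let $J^*$ be its maximum under perfect recall.

**Definition 1 (Embedded policy).** An *embedded policy* consists of sets $\hat{\mathcal S}^i_t$ and maps $\phi^i_t,g^i_t$ with
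$$\hat S^i_t=\phi^i_t(\hat S^i_{t-1},A^i_{t-1},Y^i_t)\in\hat{\mathcal S}^i_t,\qquad A^i_t=g^i_t(\hat S^i_t),$$
where $\hat S_0^i$ and $A_0^i$ are constants. The maps may depend on $T$ and on private or shared random seeds that are independent of the environment. The *retention* of agent $i$ at time $t$ is
$$\theta^i_t=\min\{1,\ |\hat{\mathcal S}^i_t|/|\mathcal Y^i|^t\}.$$

Storing all observations gives retention 1, and storing one bit less gives retention $1/2$. For a recurrent network, $\hat S_t^i$ is its entire internal state.

**Remark 1.** Some recursion requirement is needed for a lower bound, since otherwise the optimal action itself could serve as the embedding. When bounding rewards from above, we condition on the seeds and so assume that the policy is deterministic. Then $\hat S^i_t$ is a function of $Y^i_{1:t}$, and for $\tau>t$ the action $A^i_\tau$ is a function of $(\hat S^i_t,Y^i_{t+1:\tau})$.

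**Definition 2 (Regeneration).** A model is *$\rho$-regenerating* if some distribution $\nu$ satisfies Doeblin's condition $P(\cdot\mid x,a)\ge\rho\,\nu(\cdot)$ for all $x,a$.

## III. The Cost of Merging Histories

In this section, each agent sees a differently scrambled copy of one random matrix of power series. To coordinate, the agents must compute its determinant.

### A. The Determinant Model: Definition

Fix an integer $k\ge4$ and put
$$d=2k,\qquad n=16k,\qquad m=n-d,\qquad \gamma=3\cdot2^{-k/2}.$$

A *stream* $x$ is a $2\times2$ matrix over the power series ring $\mathbb F[[D]]$. Its coefficients of $D^{(t-1)n},\dots,D^{tn-1}$ form its $t$-th *block* $x_t\in\mathcal U:=(\mathbb F^{2\times2})^n$. The last $m$ coefficients of a block form its *tail*. We use the same terms for scalar series. A stream is *uniform* if its blocks are independent and uniform.

Let $\mathcal P$ be the set of polynomials of degree less than $k$. For $p\in\mathcal P$, $h\in\mathcal P^2$ and a stream with rows $r_1,r_2$, define
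$$U_{p,h}(r_1,r_2)=(r_1+pr_2+h,\ r_2),\qquad V_{p,h}(r_1,r_2)=(r_1,\ r_2+pr_1+h).$$
Each of the two families is a group. Let $\Lambda$ be the set of the $2^{6k}$ tuples $\lambda=(p,h,p',h')$, acting by $\lambda x=V_{p',h'}U_{p,h}x$. Then $\lambda x=G_\lambda x+H_\lambda$, where $G_\lambda,H_\lambda$ are polynomial matrices of degree less than $d$ and $\det G_\lambda=1$. Moreover,
$$\det(\lambda x)=\det x+\det(h,r_2)+\det(r_1+pr_2+h,\ h').$$
The last two terms are affine in $x$, with polynomial coefficients of degree less than $d$.

Let $F_t(x)\in\mathbb F^m$ be the tail of block $t$ of $\det x$. It depends only on $x_{1:t}$. Put $x_0=*$, a start symbol. The degree bounds give maps $\beta_\lambda,\mathrm{tl}_\lambda,c_\lambda$, which do not depend on $t$, such that
$$(\lambda x)_t=\beta_\lambda(x_{t-1},x_t),\qquad \text{the tail of }(\lambda x)_t\text{ is }\mathrm{tl}_\lambda(x_t),$$
$$F_t(\lambda x)=F_t(x)+c_\lambda(x_t).\tag{1}$$
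The constant coefficient of $G_\lambda$ is invertible, so $\beta_\lambda(u,\cdot)$ is a bijection of $\mathcal U$ for every $u$. Hence $\lambda$ preserves uniform streams, and each tail has exactly $16^d$ preimages under $\mathrm{tl}_\lambda$.

**Definition 3 (Determinant model).** Draw a uniform stream $x$ and uniform $\lambda^1,\dots,\lambda^N\in\Lambda$, all independently. The state is $X_t=(\lambda^{1:N},x_{t-1},x_t)$. Agent $i$ observes $Y^i_t=(\lambda^ix)_t$ and chooses $A^i_t\in\mathbb F^m$. The reward is 1 if $A^i_t-c_{\lambda^i}(x_t)$ is the same for all $i$, and 0 otherwise.

The state is a finite Markov chain that the actions do not affect.

### B. The Determinant Model: Error Analysis

We need three lemmas. The first says that scrambling nearly destroys correlation, uniformly in time.

**Lemma 1.** Let $f:\mathcal U^\tau\to\mathbb R$ have mean zero under the uniform distribution, and let $Mf(x)=\mathbb E_{\lambda\in\Lambda}f(\lambda x)$. Then $\|Mf\|^2\le8\cdot2^{-k}\|f\|^2$. In particular, $\|Mf\|\le\gamma\|f\|$.

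*Proof.* We have $M=\Pi_U\Pi_V$, where $\Pi_U,\Pi_V$ are the orthogonal projections that average over the two groups. It suffices to prove
$$|\langle f_1,f_2\rangle|\le2\sqrt{2^{1-k}}\,\|f_1\|\|f_2\|\tag{2}$$
for mean-zero $f_1$ invariant under all $U_{p,h}$ and mean-zero $f_2$ invariant under all $V_{p,h}$. The lemma follows on taking $f_1=Mf$ and $f_2=\Pi_Vf$.

Put $q=\tau n$. Index the characters of $\mathcal U^\tau$ by $\xi=(\xi_1,\xi_2)$, where each $\xi_j$ is a pair of polynomials of degree less than $q$:
$$\chi_\xi(x)=(-1)^{[D^{q-1}](\xi_1\cdot r_1+\xi_2\cdot r_2)}.$$
Here $[D^{q-1}]$ extracts a coefficient. The degree of a pair is the larger of its two degrees, and $\deg0=-\infty$.

If $\deg\xi_1\ge q-k$, some $U_{0,h}$ changes the sign of $\chi_\xi$, so $\hat f_1(\xi)=0$. If $\xi_1\neq0$ and $\deg\xi_1<q-k$, invariance under the maps $U_{p,0}$ makes $\hat f_1$ constant on the orbit
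$$\{(\xi_1,\xi_2+p\xi_1):p\in\mathcal P\}.$$
No reduction modulo $D^q$ occurs here, so the orbit has $2^k$ points. At most two of them lie in $\Omega_1=\{\xi\ne0:\deg\xi_2\le\deg\xi_1\}$, because two such points can differ only by $(0,p\xi_1)$ with $p$ constant. Every point of $\Omega_1$ has $\xi_1\ne0$, and therefore
$$\sum_{\xi\in\Omega_1}\hat f_1(\xi)^2\le2^{1-k}\|f_1\|^2.$$
By symmetry, the same bound holds for $f_2$ on $\Omega_2=\{\xi\neq0:\deg\xi_1\le\deg\xi_2\}$. The two sets cover all $\xi\ne0$. Parseval's identity and Cauchy–Schwarz on each set give (2). ∎

Next, weakly correlated parties can agree only on values that are likely in advance. Let $Z$ and $e$ be functions of a finite random variable $Y$. Call $y$ *popular for $e$ given $Z$* if
$$\mathbb P\big(e(Y)=e(y)\mid Z=Z(y)\big)>\gamma.$$

**Lemma 2.** Suppose that a random variable $W$ satisfies
$$\|\mathbb E[f(Y)\mid W]\|\le\gamma\|f(Y)\|\quad\text{whenever }\mathbb E[f(Y)\mid Z]=0.\tag{3}$$
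Then for every function $e'$,
$$\mathbb P\big(e(Y)=e'(W),\ Y\text{ not popular}\big)\le2\gamma.$$

*Proof.* Let $f_c$ be the indicator of $\{e(Y)=c,\ Y\text{ not popular}\}$, and let $f'_c$ be the indicator of $\{e'(W)=c\}$. By definition, $\mathbb E[f_c\mid Z]\le\gamma$. Applying (3) to $f_c-\mathbb E[f_c\mid Z]$ gives
$$\sum_c\mathbb E[f_cf'_c]\le\gamma\sum_c\mathbb Ef'_c+\gamma\sum_c\|f_c\|\|f'_c\|\le2\gamma.$$
The last step uses $\sum_c\|f_c\|^2\le1$ and $\sum_c\|f'_c\|^2=1$. ∎

The third lemma says that each memory value can serve, on average, about one history. We will use it with one stream and with two.

**Lemma 3.** Let $Y=(Y^1,\dots,Y^r)$ consist of the first $\tau$ blocks of $r$ independent uniform streams, and let $\tau>2t$. Let $S$ be a function of $Y_{1:t}$ with at most $\theta|\mathcal U|^{rt}$ values. Let $b^1,\dots,b^r\in\mathbb F^m$ be functions of $(S,Y_{t+1:\tau})$, and put $e^j=b^j-F_\tau(Y^j)$. Call $y$ *good* if, for each $j$, it is popular for $e^j$ given the other streams $Y^{-j}$. Then
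$$\mathbb P(Y\text{ good})\le\theta+\gamma.$$

*Proof.* For good $y$, the value $e^j(y)$ lies in a list $\mathcal L^j(y^{-j})$ of at most $1/\gamma$ elements.

Fix distinct $t$-block prefixes $u,v$ with $S(u)=S(v)$, and choose $j$ with $u^j\ne v^j$. Let $w$ be a uniform continuation. The answers $b^j$ on $uw$ and $vw$ coincide. So if both sequences are good, then
$$F_\tau(u^jw^j)-F_\tau(v^jw^j)\in\mathcal L^j(v^{-j}w^{-j})-\mathcal L^j(u^{-j}w^{-j}).\tag{4}$$
The set on the right has at most $\gamma^{-2}$ elements and does not depend on $w^j$.

We claim that the left side is uniform on $\mathbb F^m$. Regard the prefixes as polynomial matrices, extend $w^j$ to a uniform stream, and drop the index $j$. With $z=u-v$,
$$\begin{aligned}&\det(u+D^{tn}w)-\det(v+D^{tn}w)\\&\quad=\det u-\det v+D^{tn}(z_{11}w_{22}+z_{22}w_{11}+z_{12}w_{21}+z_{21}w_{12}).\end{aligned}$$
Some entry of $z$ is $D^a$ times an invertible series, with $a<tn$. Its term is $D^{tn+a}$ times a uniform series and is independent of the other terms. So all coefficients from position $2tn$ onward are independent and uniform. Block $\tau$ starts at position $(\tau-1)n\ge2tn$, which proves the claim. Thus (4) has probability at most $\gamma^{-2}2^{-m}\le\gamma^2$.

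Now let $\mathcal C$ be a level set of $S$, and let $Q(w)$ count the prefixes $u\in\mathcal C$ for which $uw$ is good. We have shown that $\mathbb E[Q(Q-1)]\le\gamma^2|\mathcal C|^2$. Since $(Q-1)_+^2\le Q(Q-1)$, it follows that $\mathbb EQ\le1+\gamma|\mathcal C|$. Sum over the level sets and divide by $|\mathcal U|^{rt}$. ∎

**Theorem 1.** Let $N\ge2$ and $\eta>0$, and choose $k$ so that $4N\gamma\le\eta$. In the determinant model, $J^*=T$ for every $T$. For every embedded policy and all times $t_1,\dots,t_N<\tau/2$,
$$\mathbb ER_\tau\le\prod_{i=1}^N\theta^i_{t_i}+\eta.$$

*Proof.* By (1), the actions $A^i_t=F_t(Y^i)$ always earn reward 1.

Fix a deterministic embedded policy, and put $e^i=A^i_\tau-F_\tau(Y^i)$, a function of $Y^i_{1:\tau}$. By (1), $R_\tau=1$ exactly when $e^1=\dots=e^N$. Let $\mathcal G_i$ be the set of sequences that are popular for $e^i$, with $Z$ constant.

Take $W=(x_{1:\tau},(\lambda^{j})_{j\ne i})$. Then $\mathbb E[f(Y^i)\mid W]=Mf(x)$, so Lemma 1 gives (3). Every $e^j$ with $j\neq i$ is a function of $W$. Lemma 2 therefore yields
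$$\mathbb P(R_\tau=1,\ Y^i\notin\mathcal G_i)\le2\gamma.\tag{5}$$

Given $x$, the agents' observations are independent. Hence
$$\begin{aligned}\mathbb P(Y^i\in\mathcal G_i\text{ for all }i)&=\mathbb E\prod_iM\mathbf 1_{\mathcal G_i}(x)\\&\le\prod_i\mathbb P(Y^i\in\mathcal G_i)+N\gamma\\&\le\prod_i\theta^i_{t_i}+2N\gamma.\end{aligned}$$
Both inequalities replace one factor in $[0,1]$ at a time. The first uses Lemma 1. The second uses Remark 1 and Lemma 3 with $r=1$. Adding (5) for each agent completes the proof. ∎

**Corollary 1.** In this model, every embedded policy with $J\ge(1-\varepsilon)J^*$ has $\theta^i_t\ge1-\eta-2\varepsilon$ for every agent $i$ and every $t\le T/4$.

*Proof.* Each of the at least $T/2$ steps after $2t$ loses at least $1-\theta^i_t-\eta$. ∎

For a deterministic policy, we may take $\hat{\mathcal S}_t^i$ to be the set of values actually reached. Then at least a fraction $2\theta_t^i-1\ge1-2\eta-4\varepsilon$ of the observation histories share their embedding with no other history. This is the sense in which the embedding is almost injective.

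**Remark 2.** A variant of the model has public rewards, as in [5]. Add a commonly observed flag that equals 1 while all past rewards have been 1, and multiply the reward by this flag. Given a policy for the variant, feed it the constant flag 1. This gives a policy for the original model that earns at least as much at each step. So Theorem 1 still holds, with retention measured against the private observations.

## IV. The Cost of Merging Histories under Regeneration

The determinant model keeps $\lambda^{1:N}$ in its state forever. We now remove the scrambling maps from the state. Each observation will contain a share of them, and the agents must hand their shares back through their actions.

### A. The Regenerating Model: Definition

Let $\bar\Lambda=\Lambda\cup\{\bot\}$, where the new symbol $\bot$ acts as the identity on streams. Distinct blocks $u,v$ *conflict* if $\mathrm{tl}_\lambda(u)=\mathrm{tl}_\mu(v)$ for some $\lambda,\mu\in\bar\Lambda$. Each block conflicts with fewer than $C:=|\bar\Lambda|^216^d$ others.

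Choose greedily a conflict-free set of at least $16^n/C$ blocks. Spread $C$ colors evenly over it, and extend greedily to a coloring of $\mathcal U$ in which conflicting blocks have different colors. Every color class then has at least $\ell=\lfloor16^n/C^2\rfloor$ blocks. Since $C\le2^{20k+2}$ and $\ell\ge2^{24k-4}$,
$$\ell\ge|\bar\Lambda|,\qquad C/(\ell-1)\le\gamma.\tag{6}$$

A *deck* is an injection from $\bar\Lambda$ into one color class, and its values are its *cards*. To draw a deck, choose a class with probability proportional to its size, and then choose a uniform injection. The cards are exchangeable, and each is uniform on $\mathcal U$. Given one card, any other is uniform on a set of at least $\ell-1$ blocks.

A *key* $K=(K^1,K^2)$ is a pair of decks, drawn independently. A *label* is a pair $\sigma=(\sigma^1,\sigma^2)\in\bar\Lambda^2$, and it is *live* if it lies in $\Lambda^2$. Put $\dagger=(\bot,\bot)$ and $\bar j=3-j$. Define
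$$\mathrm{sig}_K(\sigma)=\big(\mathrm{tl}_{\sigma^1}(K^1(\sigma^2)),\ \mathrm{tl}_{\sigma^2}(K^2(\sigma^1))\big).$$
Cards of one deck do not conflict, so the first entry determines $\sigma^2$ and the second determines $\sigma^1$. Thus $\mathrm{sig}_K$ is injective.

**Definition 4 (Regenerating model).** There are two agents. The following are drawn independently: random keys $K_1,K_2,\dots$, a uniform live label $\sigma_1$, and bits $\zeta_2,\zeta_3,\dots$ with $\mathbb P(\zeta_t=0)=\rho$.

- *Actions.* Agent 1 reports a key $\tilde K_t$ and answers $a^j_t(\mu)\in\mathbb F^m$ for $j=1,2$ and $\mu\in\Lambda$. Agent 2 reports a pair of tails $\tilde z_t$ and answers $b^1_t,b^2_t\in\mathbb F^m$. Let $\mathrm{dec}(A_t)$ be the label $\sigma$ with $\mathrm{sig}_{\tilde K_t}(\sigma)=\tilde z_t$, or $\dagger$ if there is none.

- *State.* The state is $X_t=(K_t,\alpha_t)$. The alarm bit is $\alpha_1=0$ and $\alpha_{t+1}=\zeta_{t+1}\mathbf 1\{\tilde K_t\ne K_t\}$.

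- *Observations.* For $t\ge2$, put $\sigma_t=\mathrm{dec}(A_{t-1})$ if $\alpha_t=0$, and $\sigma_t=\dagger$ otherwise. Agent 1 observes $K_t$. With the convention $\tilde K^j_0(\cdot)=*$, agent 2 observes the two blocks
$$Y^{2,j}_t=\beta_{\sigma^j_t}\big(\tilde K^j_{t-1}(\sigma^{\bar j}_t),\ K^j_t(\sigma^{\bar j}_t)\big),\qquad j=1,2.$$

- *Reward.* The reward is 1 if $\tilde K_t=K_t$, the label $\sigma=\mathrm{dec}(A_t)$ is live, and
$$b^j_t=a^j_t(\sigma^{\bar j})+c_{\sigma^j}\big(K^j_t(\sigma^{\bar j})\big),\qquad j=1,2.\tag{7}$$
Otherwise it is 0.

For $t\ge2$, the observations are functions of $(X_t,A_{t-1})$, as Section II requires. The model is $\rho$-regenerating, with $\nu$ the law of $(K_1,0)$.

### B. The Regenerating Model: Error Analysis

**Theorem 2.** Let $\rho\in(0,1)$ and $\eta>0$, and choose $k$ so that $8\gamma\le\eta$. In the regenerating model, $J^*=T$ for every $T$. For every embedded policy and all $t<\tau/2$,
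$$\mathbb ER_\tau\le\max\{\rho,\theta\}+\eta,$$
where $\theta$ is the retention of agent 2 at time $t$. Agent 1 may have perfect recall.

*Proof.* Call agent 1 *truthful* at time $s$ if $\tilde K_s=K_s$. Call agent 2 truthful if $\tilde z_s$ is the pair of tails of $Y^2_s$. That pair always equals $\mathrm{sig}_{K_s}(\sigma_s)$. Consequently,
$$\text{if both agents are truthful at }s,\text{ then }\ \sigma_{s+1}=\mathrm{dec}(A_s)=\sigma_s.\tag{8}$$

Let $x^{j,\mu}$ be the stream with blocks $K^j_s(\mu)$, $s\ge1$. Write $\sigma=\sigma_1$ and define
$$\bar Y^j=\sigma^jx^{j,\sigma^{\bar j}},\qquad j=1,2.$$
These are independent uniform streams, defined regardless of the actions. Agent 2 observes them as long as both agents are truthful. By (1), truthful reports with $a^j_s(\mu)=F_s(x^{j,\mu})$ and $b^j_s=F_s(\bar Y^j)$ always earn reward 1. Hence $J^*=T$.

Now fix a deterministic embedded policy. Let $s_i$ be the last time up to $\tau$ at which agent $i$ is not truthful, with $s_i=0$ if there is none. Then $s_1$ is a function of $K_{1:\tau}$ and $s_2$ is a function of $Y^2_{1:\tau}$. Put $\omega=\mathbb P(s_1\ge1)$. We split $\{R_\tau=1\}$ into three cases.

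*Case 1: $s_1\ge1$ and $s_2\le s_1$.* A reward requires $s_1<\tau$. If $\zeta_{s_1+1}=1$, then $\sigma_{s_1+1}=\dagger$, and (8) gives $\mathrm{dec}(A_\tau)=\dagger$. So a reward also requires $\zeta_{s_1+1}=0$. The bits $\zeta_s$ are independent of the keys, and hence of $s_1$. This case contributes at most $\rho\omega$.

*Case 2: $s_2>s_1$.* Suppose $s_2=s$. By (8), a reward at $\tau$ requires $\mathrm{dec}(A_s)$ to be live. At time $s$, agent 1 is truthful and agent 2 is not, so this requires
$$\tilde z_s=\mathrm{sig}_{K_s}(\sigma')\quad\text{for some }\sigma'\ne\sigma_s.\tag{9}$$

Let $\mathcal F_s$ be generated by $\sigma_1$, $K_{1:s-1}$ and $\zeta_{2:s}$. It determines $\sigma_s$ and all observations and actions before time $s$, and it is independent of $K_s$. Given $\mathcal F_s$, the observation $Y^2_s$ is a bijective image of the two cards $K^j_s(\sigma_s^{\bar j})$, so it is uniform on $\mathcal U^2$. This holds at every time. Hence $Y^2_{s+1:\tau}$ is independent of $\mathcal F_{s+1}$, which contains $\mathcal F_s$ and $K_s$.

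Condition on $\mathcal F_s$ and on the whole sequence $Y^2_{1:\tau}$. This fixes $\sigma_s$, $\tilde z_s$ and whether $s_2=s$. By the previous paragraph, $K_s$ has its original law conditioned only on those two cards.

Any $\sigma'\ne\sigma_s$ uses a different card in at least one deck. That card is uniform on at least $\ell-1$ blocks, of which at most $16^d$ produce the reported tail. By a union bound over $\sigma'$ and by (6), event (9) has conditional probability at most $\gamma$. This case therefore contributes at most $\sum_{s\ge1}\mathbb P(s_2=s)\gamma\le\gamma$.

*Case 3: $s_1=s_2=0$.* Truncate all streams to $\tau$ blocks and put $W_j=(K_{1:\tau},\sigma^{\bar j})$. We first show that, under the unconditioned law,
$$\|\mathbb E[f(\bar Y)\mid W_j]\|\le\gamma\|f\|\quad\text{whenever }\mathbb E[f(\bar Y)\mid\bar Y^{\bar j}]=0.\tag{10}$$

By symmetry, take $j=1$. Fix $\sigma^2=\mu$, and put $x=x^{1,\mu}$ and $v_\lambda=\mu x^{2,\lambda}$. The $v_\lambda$ are exchangeable uniform streams, independent of $x$. The conditional expectation in (10) is $\mathbb E_\lambda f(\lambda x,v_\lambda)$, whose second moment is
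$$|\Lambda|^{-2}\sum_{\lambda,\lambda'}\mathbb E\big[f(\lambda x,v_\lambda)f(\lambda'x,v_{\lambda'})\big].$$
Let $(v,v')$ be independent of $x$ and have the common law of $(v_\lambda,v_{\lambda'})$ for $\lambda\ne\lambda'$. Substituting $(v,v')$ in every term changes only the diagonal terms, each by at most $2\|f\|^2$. The second moment is thus at most
$$\mathbb E\big[(Mf(\cdot,v))(x)\,(Mf(\cdot,v'))(x)\big]+\frac{2\|f\|^2}{|\Lambda|}\le\big(8\cdot2^{-k}+2^{1-6k}\big)\|f\|^2\le\gamma^2\|f\|^2.$$
Here we applied Lemma 1 to the mean-zero functions $f(\cdot,v)$ and $f(\cdot,v')$, together with Cauchy–Schwarz. This proves (10).

Let $e^j(\bar Y)=b^j_\tau(\bar Y)-F_\tau(\bar Y^j)$, where $b^j_\tau(\bar Y)$ is agent 2's answer on the observation sequence $\bar Y$. In the present case, a reward implies by (1) and (7) that
$$e^j(\bar Y)=a^j_\tau(\sigma^{\bar j})-F_\tau(x^{j,\sigma^{\bar j}}),\qquad j=1,2.$$
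The right side is a function of $W_j$. Let $\psi$ be the indicator that $\bar Y$ is good in the sense of Lemma 3 with $r=2$. By (10) and two applications of Lemma 2, this case contributes at most
$$4\gamma+\mathbb E[\psi\,\mathbf 1\{s_1=0\}].$$

To bound the last term, write
$$\psi-\mathbb E\psi=\big(\psi-\mathbb E[\psi\mid\bar Y^2]\big)+\big(\mathbb E[\psi\mid\bar Y^2]-\mathbb E\psi\big).$$
The first summand has conditional mean zero given $\bar Y^2$, and the second has conditional mean zero given $\bar Y^1$. Each has norm at most 1. Both $W_1$ and $W_2$ contain $K_{1:\tau}$, so (10) gives $\|\mathbb E[\psi\mid K_{1:\tau}]-\mathbb E\psi\|\le2\gamma$. Lemma 3 gives $\mathbb E\psi\le\theta+\gamma$. Since $s_1$ is a function of $K_{1:\tau}$,
$$\mathbb E[\psi\,\mathbf 1\{s_1=0\}]\le(1-\omega)\theta+3\gamma.$$

Adding the three cases yields $\mathbb ER_\tau\le\omega\rho+(1-\omega)\theta+8\gamma$, which proves the theorem. ∎

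**Remark 3.** Prediction errors do not detect this loss. The reward and the law of the next joint observation depend on the past only through $Y^1_t$ and $A_t$. With no common observations, the common belief is also deterministic once the policy is fixed. So any embedding in which agent 1 keeps its current observation meets both conditions of [1, Definition 3] with $\epsilon=\delta=0$. Yet for $\rho\le1/2$, one bit discarded by agent 2 at time $t<T/2$ costs at least $(1/2-\eta)(T-2t)$. This is consistent with [1], because such an embedding is not injective.

## V. Matching Embeddings

Two simple constructions show that neither theorem can be improved by more than $\eta$ per step in the long run.

**Proposition 1.** Consider any model as in Section II.

(a) For any times $t_i\le T$ and integers $1\le n_i\le|\mathcal Y^i|^{t_i}$, some embedded policy has $|\hat{\mathcal S}^i_{t_i}|=n_i$ and $J\ge J^*\prod_i\theta^i_{t_i}$.

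(b) Suppose the model is $\rho$-regenerating with $\rho>0$, and split the horizon into $I$ intervals. Some embedded policy that erases all memory at the first step of every interval has $J\ge\rho J^*-I$.

*Proof.* (a) Fix a deterministic optimal policy. For each agent, independently choose a uniformly random set of $n_i$ observation histories of length $t_i$. Each agent stores its history and follows the optimal policy. At time $t_i$, it replaces a history outside its set by one inside, and then continues appending observations.

For each realization of the environment's randomness, no replacement occurs with probability $\prod_i\theta^i_{t_i}$. Rewards are nonnegative, so some choice of sets achieves the bound.

(b) Let $w(L)$ be the best expected reward over $L$ steps when the first state $X$ is drawn from $\nu$ and the first observation from $O(\cdot\mid X,a)$, maximized also over the joint action $a$. This function is nondecreasing, with $w(0)=0$. Realize each transition by an independent coin that selects $\nu$ with probability $\rho$.

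Consider an interval of length $L$ starting at time $s$. Let $s+G$ be the first later time at which the state is drawn from $\nu$, so that $\mathbb EG=1/\rho$. Given $G$ and the run before $s+G$, the agents' earlier observations are constants. Their continuation is then a decentralized policy for a problem of the kind that defines $w$. So the optimal policy earns at most $1/\rho+w(L-1)$ in this interval.

The erasing policy plays the maximizing action $a$ at time $s$, and then follows a policy attaining $w(L-1)$. With probability $\rho$, the state at $s+1$ is drawn from $\nu$, so this policy earns at least $\rho w(L-1)$. Summing over the intervals gives the claim. ∎

Part (a) matches Theorem 1. To match Theorem 2, take the better of part (a) and part (b) with an interval starting at $t$. This gives $J\ge\max\{\rho,\theta\}J^*-2$ with agent 2's retention at most $\theta$ at time $t$.

We also obtain a worst-case answer, for regenerating models, to the truncation question of [1].

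**Corollary 2.** Let $\rho\in(0,1)$. In every $\rho$-regenerating model, some time-varying policy with windows of length $L$ has $J\ge\rho J^*-\lceil T/L\rceil$. In the model of Theorem 2, every embedded policy in which agent 2 always stores at most $B$ bits has
$$J\le(\rho+\eta)J^*+2\lceil B+\log_2(1/\rho)\rceil.$$

*Proof.* The first claim is Proposition 1(b). For the second, agent 2's retention is at most $\rho$ at time $t=\lceil B+\log_2(1/\rho)\rceil$. Apply Theorem 2 to all steps after $2t$. ∎

Thus long windows secure a fraction approaching $\rho$ of the long-run value, and in the worst case no recursive embedding with $o(T)$ bits secures a larger fraction.

## VI. Concluding Remarks and Future Directions

We have determined the worst-case long-run cost of merging histories in a recursive embedding. The surviving fraction of the value is $\prod_i\theta^i$ in general. It is $\max\{\rho,\theta\}$ for one constrained agent in a $\rho$-regenerating two-agent model. Guarantees of near-optimal lossy compression in teams therefore need assumptions beyond finiteness and Doeblin's condition on the state.

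Our bounds count embedding values, so they do not restrict the dimension of an embedding with unlimited precision. They also concern undiscounted rewards and take effect only after time $2t$. It would be interesting to shorten this delay. It would also be useful to find the right constant in Theorem 2 when observations cannot depend directly on the previous action, a dependence that our construction uses.

## References

[1] W. Mao, K. Zhang, E. Miehling, T. Başar, "Information state embedding in partially observable cooperative multi-agent reinforcement learning," arXiv:2004.01098, 2020.

[2] A. Nayyar, A. Mahajan, D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, 2013.

[3] H. Tavafoghi, Y. Ouyang, D. Teneketzis, "A unified approach to dynamic decision problems with asymmetric information: Nonstrategic agents," *IEEE Trans. Autom. Control*, 2022.

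[4] J. Subramanian, A. Mahajan, "Approximate information state for partially observed systems," *IEEE CDC*, 2019.

[5] H. Kao, V. Subramanian, "Common information based approximate state representations in multi-agent reinforcement learning," arXiv:2110.12603, 2021.

[6] X. Liu, K. Zhang, "Partially observable multi-agent reinforcement learning with information sharing," arXiv:2308.08705, 2023.

[7] L. Sang, C. Maheshwari, "Nash approximation gap in truncated infinite-horizon partially observable Markov games," arXiv:2604.05131, 2026.

[8] A. D. Kara, S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *J. Mach. Learn. Res.*, 2022.

[9] K. Chatterjee, R. Saona, B. Ziliotto, "Finite-memory strategies in POMDPs with long-run average objectives," *Math. Oper. Res.*, 2022.

[10] E. Kutay, A. Eryilmaz, N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

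[11] D. S. Bernstein, R. Givan, N. Immerman, S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, 2002.

[12] C. V. Goldman, S. Zilberstein, "Decentralized control of cooperative systems: Categorization and complexity analysis," *J. Artif. Intell. Res.*, 2004.

[13] U. Feige, A. Shamir, "Multi-oracle interactive protocols with constant space verifiers," *J. Comput. Syst. Sci.*, 1992.

[14] M. Blum, M. Luby, R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, 1993.

[15] G. A. Margulis, "Explicit constructions of concentrators," *Probl. Peredachi Inf.*, 1973.

[16] O. Gabber, Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Comput. Syst. Sci.*, 1981.

[17] Y. Shalom, "Bounded generation and Kazhdan's property (T)," *Publ. Math. IHÉS*, 1999.

[18] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

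[19] M. Tompa, H. Woll, "How to share a secret with cheaters," *J. Cryptology*, 1988.

[20] J. Y. Halpern, Y. Moses, "Knowledge and common knowledge in a distributed environment," *J. ACM*, 1990.
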